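\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\K}{\mathcal K}
\newcommand{\En}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\geo}[1]{\mathbin{\#_{#1}}}

\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}[theorem]{\underline{Lemma}}
\newtheorem{corollary}[theorem]{\underline{Corollary}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\underline{Definition}}

\begin{document}

\title{Nonlinear Spectral Gaps and Sample Fr\'echet Means of Markov Chains in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, how many steps of a stationary Markov chain are needed for its sample Fr\'echet means to be accurate in an arbitrary separable Hadamard space.
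The answer is a relaxation time defined through nonlinear spectral gaps.
We prove a nonlinear Kipnis--Varadhan inequality with optimal constant and a Bernstein inequality, without reversibility, smoothness, couplings or a bound on the dimension.
We then characterise the spaces in which a classical spectral gap guarantees the Euclidean error bounds.
There are compact spaces in which a chain with a classical gap has an arbitrarily slowly converging sample mean.
As applications, we obtain Monte Carlo error bounds in phylogenetic tree space whose constants do not depend on the number of leaves, and the root-$n$ rate for contractive random dynamical systems on every separable Hadamard space.
\end{abstract}

\section{Introduction}

Observations in a nonlinear space are often produced by a Markov chain.
They may form a time series of covariance matrices, the orbit of a random dynamical system, or the output of a Monte Carlo algorithm.
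In Bayesian phylogenetics, for example, the trees visited by the algorithm can be summarised by their Fr\'echet mean in the tree space of \citet{bhv}; see \citet{benner}.
Tree space is a Hadamard space, but it is not a manifold.
A basic question is how long the chain must run before its sample Fr\'echet mean can be trusted.

For independent observations, limit laws were obtained on manifolds by \citet{bp} and on stratified spaces by \citet{mmt}.
In every separable Hadamard space, the mean squared error is at most $\sigma^2/n$, where $\sigma^2$ is the Fr\'echet variance.
The order $1/n$ comes from stability arguments \citep{escande,bs}, and the optimal constant is due to \citet{bbs}.

For Markov chains, \citet{abuqrais} proved central limit theorems on manifolds under a Wasserstein mixing condition, by applying the linear theory in a tangent space.
A singular space has no tangent vector space in which to do this.
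Ergodic theorems remain true \citep{austin,navas}, but the available rates rest on couplings.
\citet{bulte} obtained the root-$n$ rate for contractive iterated random functions under an entropy condition.
The closest work is that of \citet{rs}, who proved dimension-free bounds for samples in which one observation can be redrawn while the others move little.
Their conditions hold for reversible Wasserstein contractions, although, as they point out, their bounds miss the correct rate for some non-reversible autoregressions.
These results leave open what follows from a spectral gap, the usual measure of the efficiency of a Monte Carlo algorithm.
They also do not identify a necessary condition on the chain.

We answer both questions.
To a kernel $\K$ and a Hadamard space $M$ we attach a relaxation time $\tau=\tau(\K,M)$, defined by Poincar\'e inequalities for $M$-valued functions.
The worst mean squared error of an $M$-valued observable of unit variance is at least $1/6$ for $n\le\tau$, and at most $4\tau/n$ for all $n$ (Theorem~\ref{thm:exact}).
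The same quantity governs exponential deviations (Theorem~\ref{thm:bernstein}).
For a single observable $f$, the mean squared error is at most $2\norm f_{-1}^2/n$, where $\norm f_{-1}$ is a metric version of the $H_{-1}$ norm (Theorem~\ref{thm:kv}).
A dichotomy follows: either classical spectral gaps give the Euclidean bounds in $M$, or they give no uniform accuracy at any sample size (Theorem~\ref{thm:dichotomy}).

In linear spaces, the $H_{-1}$ bound goes back to \citet{kv}; see \citet{klo} for non-reversible chains, and \citet{chatterjee} for a two-sided description of the error of ergodic averages.
Exponential bounds are due to \citet{gillman} and \citet{lezaud}, with Hilbert space versions in \citet{nrr} and \citet{kachaiev}.
Such upper bounds transfer to Hadamard manifolds through the logarithm map, so the difficulty addressed here lies in singular spaces.
Nonlinear spectral gaps come from geometric group theory and metric embedding theory \citep{gromov,in,mn14}.

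Our main tool is an averaging lemma, which replaces any $M$-valued function of the trajectory by a slowly varying function of a single state.
It takes the place of the forward--backward martingale decomposition of \citet{lz}.
Its proof combines Reshetnyak's quadruple inequality with the nonlinear martingales of \citet{sturm02}, whose increments are estimated as in \citet{mn13}.
Our counterexample is built from the cones over expanders studied by \citet{gromov} and \citet{kondo}.

Section~\ref{sec:prelim} collects the background and the definitions.
Section~\ref{sec:main} proves the error bounds and their converses.
Section~\ref{sec:app} treats tree space and random dynamical systems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard spaces}

The geometric facts in this subsection can be found in \citet[Sections 2, 4 and 6]{sturm03}.
A Hadamard space is a complete geodesic metric space $(M,d)$ in which
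\begin{equation}\label{eq:convex}
d^2(p\geo t p',y)\le(1-t)d^2(p,y)+t\,d^2(p',y)-t(1-t)d^2(p,p').
\end{equation}
Here $p\geo tp'$ is the point at fraction $t\in[0,1]$ of the geodesic from $p$ to $p'$, which is unique.
Throughout, $M$ is a separable Hadamard space with more than one point.
Geodesics satisfy
\begin{equation}\label{eq:shrink}
d(o\geo tp,\,o\geo tp')\le t\,d(p,p'),
\end{equation}
and any four points satisfy the quadruple inequality
\begin{equation}\label{eq:quad}
d^2(p,y')+d^2(p',y)-d^2(p,y)-d^2(p',y')\le2\,d(p,p')\,d(y,y').
\end{equation}

A square-integrable $M$-valued random variable $Y$ has a unique Fr\'echet mean $b(Y)$, the minimiser of $p\mapsto E\,d^2(Y,p)$.
The minimum is denoted by $\Var(Y)$.
The variance inequality states that
\begin{equation}\label{eq:var}
E\,d^2(Y,p)\ge\Var(Y)+d^2(b(Y),p),\qquad p\in M.
\end{equation}
Integrating it against an independent copy $Y'$ of $Y$ gives
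\begin{equation}\label{eq:copy}
2\Var(Y)\le E\,d^2(Y,Y').
\end{equation}
For any two square-integrable variables, however they are coupled,
\begin{equation}\label{eq:contract}
d(b(Y),b(Y'))\le E\,d(Y,Y').
\end{equation}

For a $\sigma$-algebra $\mathcal G$, let $b(Y\mid\mathcal G)$ be the Fr\'echet mean of the conditional law of $Y$.
Applying \eqref{eq:var} to this law shows that
\begin{equation}\label{eq:cvar}
E\,d^2(Y,Y')\ge E\,d^2\big(Y,b(Y\mid\mathcal G)\big)+E\,d^2\big(b(Y\mid\mathcal G),Y'\big)
\end{equation}
whenever $Y$ and $Y'$ are conditionally independent given $\mathcal G$.
This includes the case where $Y'$ is $\mathcal G$-measurable.
Conditional Fr\'echet means do not have the tower property, and we never use it for them.

\subsection{Markov chains and Fr\'echet functions}

Let $(X_k)_{k\ge0}$ be a stationary Markov chain on a standard Borel space $S$, with kernel $\K$ and invariant law $\lambda$.
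We assume only that $\lambda$ is not a point mass.
Put $\A_k=\sigma(X_1,\dots,X_k)$.
Let $L^2(\lambda;M)$ be the set of measurable $w\colon S\to M$ for which $w(X_0)$ is square integrable, and write $\Var(w)=\Var(w(X_0))$.

For an observable $f\in L^2(\lambda;M)$, define
\[
\mu=b(f(X_0)),\qquad\sigma^2=\Var(f),\qquad\F_n(p)=\frac1n\sum_{k=1}^nd^2(p,f(X_k)).
\]
The sample Fr\'echet mean $\mu_n$ is the minimiser of $\F_n$.
An $M$-valued chain corresponds to $S=M$ and $f=\mathrm{id}$.
By \eqref{eq:var}, $\F_n(\mu)-\F_n(\mu_n)\ge d^2(\mu_n,\mu)$.
In particular, $E\,d^2(\mu_n,\mu)\le\sigma^2$, and \eqref{eq:convex} gives
\begin{equation}\label{eq:gain}
\F_n(\mu)-\F_n(\mu\geo t\mu_n)\ge(2t-t^2)\,d^2(\mu_n,\mu),\qquad0\le t\le1.
\end{equation}

A \emph{lag law} is a probability measure $\nu$ on $\{1,2,\dots\}$ with finite mean $m=m(\nu)$.
The letter $J$ always denotes a variable with law $\nu$ that is independent of the chain.
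The energy of $w\in L^2(\lambda;M)$ is
\[
\En_\nu(w)=\tfrac12E\,d^2\big(w(X_0),w(X_J)\big).
\]

\begin{definition}
The Poincar\'e constant $\gamma_\nu(\K,M)$ is the least $C\ge0$ such that
\[
\Var(w)\le C\,\En_\nu(w)\qquad\text{for all }w\in L^2(\lambda;M).
\]
The \emph{relaxation time} of the chain with respect to $M$ is
\[
\tau(\K,M)=\inf_\nu\,m(\nu)\,\gamma_\nu(\K,M).
\]
For an observable $f$, let $\norm f_{-1,\nu}$ be the least $C\ge0$ such that
\begin{equation}\label{eq:hminus}
E\,d^2\big(w(X_0),f(X_0)\big)\ge\sigma^2-2C\,\En_\nu(w)^{1/2}\qquad\text{for all }w\in L^2(\lambda;M).
\end{equation}
These constants are infinite if no such $C$ exists.
We omit the subscript $\nu$ when $\nu=\delta_1$.
\end{definition}

The number $1/\gamma(\K,M)$ is the nonlinear spectral gap, and $\tau(\K,M)\le\gamma(\K,M)$.
For a reversible chain, $1/\gamma(\K,\R)$ is the classical spectral gap.
If $M$ is a Hilbert space, substituting $w=\mu+t\varphi$ in \eqref{eq:hminus} shows that $\norm f_{-1}$ is the usual $H_{-1}$ norm of $f-\mu$.

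We record two elementary facts. First,
\begin{equation}\label{eq:real}
\tfrac12\le\gamma_\nu(\K,\R)\le\gamma_\nu(\K,M).
\end{equation}
The left inequality follows from $\En_\nu(w)\le2\Var(w)$.
For the right one, rescale a bounded real function so that it takes values in a geodesic segment of $M$.
The distance from an endpoint maps $M$ back to $\R$ and is $1$-Lipschitz, so the variance in $M$ is at least the real variance.
Unbounded functions follow by approximation.

Second, the triangle inequality through $b(w(X_0))$ shows that the $L^2$ distance between $w$ and $f$ is at least $\sigma-\Var(w)^{1/2}$. Hence
\begin{equation}\label{eq:nearconst}
E\,d^2\big(w(X_0),f(X_0)\big)\ge\sigma^2-2\sigma\Var(w)^{1/2},
\end{equation}
and therefore
\begin{equation}\label{eq:gaptoh}
\norm f_{-1,\nu}^2\le\gamma_\nu(\K,M)\,\sigma^2.
\end{equation}

\section{Error Bounds for Sample Fr\'echet Means}\label{sec:main}

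For a deterministic sequence $(z_k)_{k\ge1}$, we write $Ez_{k+J}=\sum_j\nu(j)z_{k+j}$.
If the sequence takes values in an interval of length $L$, then
\begin{equation}\label{eq:tele}
\sum_{k=1}^n(Ez_{k+J}-z_k)=E\sum_{i=1}^J(z_{n+i}-z_i)\le mL.
\end{equation}
We denote by $[i]$ the element of $\{1,\dots,n\}$ that is congruent to $i$ modulo $n$.

\subsection{A nonlinear Kipnis--Varadhan inequality}

Condition \eqref{eq:hminus} says that a slowly varying function of the state cannot fit $f$ much better than the constant $\mu$ does.
This alone controls the sample mean.

\begin{theorem}\label{thm:kv}
For every $f\in L^2(\lambda;M)$ and every $n\ge1$,
\begin{equation}\label{eq:kv}
E\,d^2(\mu_n,\mu)\le\frac{2\norm f_{-1}^2}{n}\le\frac{2\gamma(\K,M)\,\sigma^2}{n}.
\end{equation}
Moreover, for every lag law $\nu$,
\begin{equation}\label{eq:kvlag}
E\,d^2(\mu_n,\mu)\le\frac{4m(\nu)\norm f_{-1,\nu}^2}{n}.
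\end{equation}
\end{theorem}

The proof rests on the following averaging lemma.

\begin{lemma}\label{lem:average}
Let $\theta$ be an $\A_n$-measurable, square-integrable random point of $M$.
Fix $o\in M$ and a lag law $\nu$.
There is $w\in L^2(\lambda;M)$ such that, for every $f\in L^2(\lambda;M)$,
\begin{equation}\label{eq:fit}
E\,d^2\big(w(X_0),f(X_0)\big)\le\frac1n\sum_{k=1}^nE\,d^2\big(\theta,f(X_k)\big),
\end{equation}
and
\begin{equation}\label{eq:energy}
\En_\nu(w)\le\frac{\kappa m}{n}\,E\,d^2(\theta,o),
\end{equation}
where $\kappa=2$ if $\nu=\delta_1$ and $\kappa=4$ otherwise.
\end{lemma}

\begin{proof}
Write $\abs Y^2=E\,d^2(Y,o)$.
Put $\theta_k=\theta$ for $k\ge n$, and define by backward recursion
\begin{equation}\label{eq:mart}
\theta_k=b(\theta_{k+J}\mid\A_k),\qquad k=n-1,\dots,1.
\end{equation}
This identity also holds for $k\ge n$.
For every $k\ge1$, set
\[
W_k=w_k(X_k)=b(\theta_k\mid X_k).
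\]
Let $w(x)$ be the Fr\'echet mean of the $n$ points $w_1(x),\dots,w_n(x)$.

If $Y$ is $\A_k$-measurable, then \eqref{eq:cvar} and backward induction on $i$ give
\begin{equation}\label{eq:jensen}
E\,d^2(\theta_i,Y)\le E\,d^2(\theta,Y),\qquad i\ge k.
\end{equation}
Take $i=k$ and $Y=f(X_k)$, and apply \eqref{eq:cvar} once more.
This gives $E\,d^2(W_k,f(X_k))\le E\,d^2(\theta,f(X_k))$.
By \eqref{eq:var},
\[
d^2(w(x),f(x))\le\frac1n\sum_{k=1}^nd^2(w_k(x),f(x)),
\]
so \eqref{eq:fit} follows from stationarity.

To estimate the energy, define non-negative numbers by
\[
a_k^2=E\,d^2(\theta_k,\theta_{k+J}),\qquad e_k^2=E\,d^2(W_k,W_{k+J}),\qquad V_k=E\,d^2(\theta_k,W_k),
\]
and put $z_k=\abs{\theta_k}^2$.
Using the constant point $o$ in \eqref{eq:cvar} and \eqref{eq:jensen}, we obtain
\begin{equation}\label{eq:pyth}
a_k^2\le Ez_{k+J}-z_k,\qquad V_k+\abs{W_k}^2\le z_k\le\abs\theta^2.
\end{equation}
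By the Markov property, $\theta_k$ and $W_{k+J}$ are conditionally independent given $X_k$.
Also, $W_k$ is $\A_k$-measurable.
Thus \eqref{eq:cvar} yields the two inequalities
\[
E\,d^2(\theta_k,W_{k+J})\ge V_k+e_k^2,\qquad E\,d^2(\theta_{k+J},W_k)\ge a_k^2+V_k.
\]
On the other hand, \eqref{eq:quad} and the Cauchy--Schwarz inequality give
\[
E\,d^2(\theta_k,W_{k+J})+E\,d^2(\theta_{k+J},W_k)-V_k-EV_{k+J}\le2a_ke_k.
\]
Combining the last three inequalities, we arrive at
\begin{equation}\label{eq:key}
(e_k-a_k)^2\le EV_{k+J}-V_k.
\end{equation}
Since $e_k^2\le2a_k^2+2(e_k-a_k)^2$, it follows from \eqref{eq:tele}, \eqref{eq:pyth} and \eqref{eq:key} that
\[
\sum_{k=1}^ne_k^2\le4m\abs\theta^2.
\]

For each $j$, the map $k\mapsto[k+j]$ permutes $\{1,\dots,n\}$.
Therefore \eqref{eq:contract} implies
\begin{equation}\label{eq:cyclic}
2n\,\En_\nu(w)\le\sum_{k=1}^nE\,d^2\big(w_k(X_0),w_{[k+J]}(X_J)\big).
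\end{equation}
Condition on $J=j$.
By stationarity, a term with $k+j\le n$ equals $E\,d^2(W_k,W_{k+j})$.
There are at most $j$ other terms, and each is at most $4\abs\theta^2$ by \eqref{eq:pyth}.
The right side of \eqref{eq:cyclic} is thus at most $8m\abs\theta^2$, which proves \eqref{eq:energy} with $\kappa=4$.

If $J=1$, we sum \eqref{eq:pyth} and \eqref{eq:key} only over $k<n$, and obtain
\[
\sum_{k<n}e_k^2\le2(z_n-z_1)+2V_n\le4\abs\theta^2-2\abs{W_1}^2-2\abs{W_n}^2.
\]
The term $k=n$ in \eqref{eq:cyclic} is at most $2\abs{W_1}^2+2\abs{W_n}^2$.
This gives $\kappa=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kv}]
We may assume that $\norm f_{-1,\nu}<\infty$ and that $D=(E\,d^2(\mu_n,\mu))^{1/2}$ is positive.
For $0<t\le1$, apply Lemma~\ref{lem:average} with $\theta=\mu\geo t\mu_n$ and $o=\mu$.
By \eqref{eq:gain}, the resulting function satisfies
\[
E\,d^2\big(w(X_0),f(X_0)\big)\le\sigma^2-(2t-t^2)D^2,\qquad\En_\nu(w)\le\frac{\kappa m}{n}\,t^2D^2.
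\]
Comparison with \eqref{eq:hminus} gives $(2-t)D\le2\norm f_{-1,\nu}\sqrt{\kappa m/n}$.
Now let $t\to0$.
The second inequality in \eqref{eq:kv} is \eqref{eq:gaptoh}.
\end{proof}

The constant $2$ in \eqref{eq:kv} is optimal in every $M$.
Indeed, consider the chain that switches between two points of $M$ with probability $p\in(0,1)$ at each step.
It has $\gamma=1/(2p)$, and its sample mean is an ordinary average on a segment.
Hence $nE\,d^2(\mu_n,\mu)\to(2\gamma-1)\sigma^2$, and we may let $p\to0$.

\subsection{The exact sample size}

The worst relative error after $n$ steps is
\[
\mathcal R_n(\K,M)=\sup\left\{\frac{E\,d^2(\mu_n,\mu)}{\Var(f)}:f\in L^2(\lambda;M),\ \Var(f)>0\right\}.
\]
We now show that the relaxation time is both necessary and sufficient for this error to become small.

\begin{theorem}\label{thm:exact}
Let $\tau=\tau(\K,M)$, which may be infinite. For every $n\ge1$,
\begin{equation}\label{eq:twosided}
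\left(1-\sqrt{\frac n{3\tau}}\right)_+^2\le\mathcal R_n(\K,M)\le\min\left\{1,\frac{4\tau}n\right\}.
\end{equation}
In particular, $\mathcal R_n(\K,M)\ge1/6$ for $n\le\tau$, and
\[
\frac\tau7\le\sup_{n\ge1}\,n\,\mathcal R_n(\K,M)\le4\tau.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:kvlag} and \eqref{eq:gaptoh} by taking the infimum over $\nu$.
For the lower bound, note that $\mathcal R_1=1$.
For $n\ge2$, take
\[
\nu(j)=\frac{2(n-j)}{n(n-1)},\quad1\le j<n,\qquad\text{so that}\qquad m(\nu)=\frac{n+1}3.
\]
Applying \eqref{eq:copy} to the empirical measure gives
\[
E\,\F_n(\mu_n)\le\frac1{2n^2}\sum_{i,k=1}^nE\,d^2\big(f(X_i),f(X_k)\big)=\frac{n-1}n\,\En_\nu(f).
\]
By the triangle inequality,
\[
\big(E\,d^2(\mu_n,\mu)\big)^{1/2}\ge\sigma-\big(E\,\F_n(\mu_n)\big)^{1/2}.
\]
The infimum of $\En_\nu(f)/\Var(f)$ is $1/\gamma_\nu(\K,M)$, which is at most $(n+1)/(3\tau)$.
This proves \eqref{eq:twosided}.
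Finally, $(1-3^{-1/2})^2>1/6$, and so $\sup_nn\mathcal R_n\ge\max\{1,\lfloor\tau\rfloor/6\}\ge\tau/7$.
\end{proof}

Thus no intermediate uniform rate exists.
If $\mathcal R_n(\K,M)<1$ for a single $n$, then $\tau$ is finite and $\mathcal R_n(\K,M)=O(1/n)$.

\subsection{A Bernstein inequality}

For bounded observables, the relaxation time also controls exponentially small probabilities.

\begin{theorem}\label{thm:bernstein}
Suppose that $\tau=\tau(\K,M)<\infty$ and that $d(f(X_0),\mu)\le R$ almost surely.
For every $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,
\[
d(\mu_n,\mu)\le15\,\sigma\sqrt{\frac{\tau(1+t)}n}+4R\,\frac{\tau(1+t)}n.
\]
\end{theorem}

We condition on the unfavourable event, as in the transportation method of \citet{marton}.
The conditioned process is no longer Markov, but its relative entropy limits the damage to Lemma~\ref{lem:average}.
The energy of the square root of a density enters as in \citet{dv}.

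\begin{lemma}\label{lem:tilt}
Let $A\in\A_n$ have probability $e^{-s}>0$, and put $Q=P(\,\cdot\mid A)$.
Let $q_k$ be the density, with respect to $\lambda$, of the law of $X_k$ under $Q$, and let $q=\frac1n\sum_{k=1}^nq_k$.
Let $\theta$ be $\A_n$-measurable, with values in the closed ball $\overline B_\mu(r)$, where $r>0$.
For every lag law $\nu$ there is a measurable $w\colon S\to\overline B_\mu(r)$ such that
\begin{align}
E\big[q(X_0)\,d^2(w(X_0),f(X_0))\big]&\le E_Q\,\F_n(\theta),\label{eq:t1}\\
E\big[q(X_0)\,d^2(w(X_0),w(X_J))\big]&\le\frac{mr^2}n\,(4+11\sqrt s)^2.\label{eq:t2}
\end{align}
Moreover,
\begin{equation}\label{eq:t3}
E\Big(\sqrt{q(X_0)}-\sqrt{q(X_J)}\Big)^2\le\frac mn\,(2+4s).
\end{equation}
\end{lemma}

\begin{proof}
We begin with the densities.
Put $Z=e^s\mathbf 1_A$, and let
\[
Z_k=E[Z\mid\A_k],\qquad Z_k'=E[Z\mid X_k,X_{k+1},\dots].
\]
The entropies $H_k=E[Z_k\log Z_k]$ and $H'_k=E[Z'_k\log Z'_k]$ lie in $[0,s]$.
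The elementary inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ gives
\begin{align*}
h_k^2&:=E\big(\sqrt{Z_{k+J}}-\sqrt{Z_k}\big)^2\le EH_{k+J}-H_k,\\
h_k'^2&:=E\Big(\sqrt{Z'_k}-\sqrt{Z'_{k+J}}\Big)^2\le H'_k-EH'_{k+J}.
\end{align*}
By \eqref{eq:tele},
\begin{equation}\label{eq:budget}
\sum_{k=1}^nh_k^2\le ms,\qquad\sum_{k=1}^nh_k'^2\le ms.
\end{equation}

Fix $j$ and condition on the pair $(X_k,X_{k+j})$.
By the Markov property, the conditional expectations of $Z_k$ and $Z'_{k+j}$ are $q_k(X_k)$ and $q_{k+j}(X_{k+j})$, respectively.
Those of $Z_{k+j}$ and $Z'_k$ both equal $E[Z\mid X_k,X_{k+j}]$.
Taking conditional expectations of two densities cannot increase the $L^2$ distance between their square roots, by the Cauchy--Schwarz inequality.
Hence
\[
E\Big(\sqrt{q_k(X_0)}-\sqrt{q_{k+J}(X_J)}\Big)^2\le2h_k^2+2h_k'^2.
\]
The triangle inequality in $\R^n$ gives
\[
\Big(\sqrt{q(x)}-\sqrt{q(y)}\Big)^2\le\frac1n\sum_{k=1}^n\Big(\sqrt{q_k(x)}-\sqrt{q_{[k+j]}(y)}\Big)^2.
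\]
At most $j$ terms have $k+j>n$, and at $(x,y)=(X_0,X_j)$ each has expectation at most $2$.
Together with \eqref{eq:budget}, this proves \eqref{eq:t3}.

Next we construct $w$.
Define $\theta_k$ by \eqref{eq:mart}, now with conditional means taken under $Q$.
Let $U$ be uniform on $\{1,\dots,n\}$ and independent of $J$ and of the chain. Set
\[
w(X_U)=b_Q(\theta_U\mid X_U),
\]
with $w=\mu$ on $\{q=0\}$.
All these points lie in $\overline B_\mu(r)$, by \eqref{eq:contract}.
Inequalities \eqref{eq:jensen} and \eqref{eq:cvar} hold under $Q$, and they give \eqref{eq:t1}.
The first inequality in \eqref{eq:pyth} does not use the Markov property either.
So the numbers $a_k^2=E_Q\,d^2(\theta_k,\theta_{k+J})$ satisfy $\sum_{k\le n}a_k^2\le mr^2$.

It remains to prove \eqref{eq:t2}. Put
\begin{gather*}
\Delta_k=d\big(w(X_k),w(X_{k+J})\big),\qquad V_k=E_Q\,d^2(\theta_k,w(X_k)),\\
G_k=d^2(\theta_k,w(X_{k+J}))-d^2(\theta_k,w(X_k)).
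\end{gather*}
Then $\Delta_k\le2r$, $0\le V_k\le4r^2$ and $\abs{G_k}\le4r\Delta_k$.
Let $c_k=(E[Z_k\Delta_k^2])^{1/2}$ and $c=(\sum_{k\le n}c_k^2)^{1/2}$.
The left side of \eqref{eq:t2} equals $c^2/n$.

Under the probability measure $Z_U\cdot P$, the pair $(\theta_U,X_U)$ has the same law as under $Q$.
Under the same measure, $X_{U+J}$ has conditional law $\sum_j\nu(j)\K^j(X_U,\cdot)$ given $(\theta_U,X_U)$.
It is therefore conditionally independent of $\theta_U$ given $X_U$, and \eqref{eq:cvar} yields
\begin{equation}\label{eq:c1}
c^2\le\sum_{k=1}^nE[Z_kG_k].
\end{equation}
To compare the right side with expectations under $Q$, observe that
\begin{equation}\label{eq:delta}
(E_Q\Delta_k^2)^{1/2}=\big(E[Z_{k+J}\Delta_k^2]\big)^{1/2}\le c_k+2rh_k.
\end{equation}
Factor $Z_k-Z_{k+J}$ as a difference of squares. The Cauchy--Schwarz inequality and \eqref{eq:delta} give
\begin{equation}\label{eq:c2}
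E[Z_kG_k]-E_QG_k=E[(Z_k-Z_{k+J})G_k]\le4rh_k(2c_k+2rh_k).
\end{equation}
By \eqref{eq:cvar}, $E_Q\,d^2(\theta_{k+J},w(X_k))\ge V_k$.
Applying \eqref{eq:quad} to the points $\theta_k$, $\theta_{k+J}$, $w(X_k)$, $w(X_{k+J})$, we obtain
\begin{equation}\label{eq:c3}
E_QG_k\le EV_{k+J}-V_k+2a_k(c_k+2rh_k).
\end{equation}
Sum \eqref{eq:c2} and \eqref{eq:c3} over $k\le n$, and use \eqref{eq:tele}, \eqref{eq:budget} and \eqref{eq:c1}.
The result is
\[
c^2\le4mr^2+2r\sqrt m\,\big(c+2r\sqrt{ms}\big)+8rc\sqrt{ms}+8r^2ms.
\]
Thus $z=c/(r\sqrt m)$ satisfies $z^2\le(2+8\sqrt s)z+(2+3\sqrt s)^2$.
It follows that $z\le4+11\sqrt s$, which is \eqref{eq:t2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bernstein}]
We may assume that $\sigma>0$.
Fix $\nu$ with $\gamma_\nu=\gamma_\nu(\K,M)<\infty$.
Let $u>0$ be such that $A=\{d(\mu_n,\mu)>u\}$ has probability $e^{-s}>0$.
We claim that
\begin{equation}\label{eq:claim}
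u\le15\sigma\sqrt\varepsilon+4R\varepsilon,\qquad\text{where }\varepsilon=\frac{m\gamma_\nu(1+s)}n.
\end{equation}

Take $0<r<u$.
On $A$, let $\theta$ be the point at distance $r$ from $\mu$ on the geodesic to $\mu_n$.
Elsewhere let $\theta=\mu$.
Let $q$ and $w$ be given by Lemma~\ref{lem:tilt}, and put
\[
\ell(p,x)=d^2(p,f(x))-d^2(\mu,f(x)).
\]
By \eqref{eq:t1} and \eqref{eq:gain},
\begin{equation}\label{eq:b1}
\int\ell(w(x),x)\,q(x)\,\lambda(dx)\le-2ru+r^2.
\end{equation}

To remove the weight $q$, set $\chi=\min\{1,\sqrt q\}$ and $v(x)=\mu\geo{\chi(x)}w(x)$.
By \eqref{eq:shrink},
\[
d(v(x),v(y))\le\sqrt{q(x)}\,d(w(x),w(y))+r\abs{\sqrt{q(x)}-\sqrt{q(y)}}.
\]
Hence \eqref{eq:t2} and \eqref{eq:t3} give
\[
2\En_\nu(v)\le\frac{mr^2}n(6+13\sqrt s)^2\le205\,\frac{mr^2(1+s)}n.
\]
Therefore $\Var(v)^{1/2}\le11r\sqrt\varepsilon$, and \eqref{eq:nearconst} implies
\begin{equation}\label{eq:b2}
\int\ell(v(x),x)\,\lambda(dx)\ge-22\sigma r\sqrt\varepsilon.
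\end{equation}

Let $h=\norm{\sqrt q-1}_{L^2(\lambda)}$.
Since $\int\sqrt q\,d\lambda\le1$, inequalities \eqref{eq:real} and \eqref{eq:t3} give
\[
h^2=2-2\int\sqrt q\,d\lambda\le2\Var(\sqrt q)\le4\varepsilon.
\]
By convexity, $\ell(v(x),x)\le\chi(x)\ell(w(x),x)$.
We also have the pointwise bounds
\[
\abs{\chi-q}\le2\abs{\sqrt q-1}+(\sqrt q-1)^2,\qquad\abs{\ell(w(x),x)}\le r\big(2d(f(x),\mu)+r\big).
\]
Combining these with \eqref{eq:b1} and \eqref{eq:b2}, we find
\[
-22\sigma r\sqrt\varepsilon\le-2ru+r^2+2hr(2\sigma+r)+h^2r(2R+r).
\]
The number $h$ does not depend on $r$.
Dividing by $2r$ and letting $r\to0$ gives $u\le11\sigma\sqrt\varepsilon+2\sigma h+Rh^2$, which proves \eqref{eq:claim}.

Now choose $u$ to be the right side of \eqref{eq:claim} with $t$ in place of $s$.
Then \eqref{eq:claim} forces $s\ge t$, so $P(d(\mu_n,\mu)>u)\le e^{-t}$.
Letting $m(\nu)\gamma_\nu$ decrease to $\tau$ completes the proof.
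\end{proof}

If the chain is started from a density $\varphi\in L^2(\lambda)$, the Cauchy--Schwarz inequality shows that the same bound fails with probability at most $\norm\varphi_{L^2(\lambda)}e^{-t/2}$.

\subsection{Bounds based on a classical spectral gap}

Let $\mathfrak X$ be the class of stationary reversible chains on finite sets with classical spectral gap at least $1/2$, and put
\[
\Gamma(M)=\sup_{\K\in\mathfrak X}\gamma(\K,M).
\]
The condition $\Gamma(M)<\infty$ says that classical weighted expanders are, uniformly, expanders with respect to $M$.

\begin{theorem}\label{thm:dichotomy}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\Gamma(M)<\infty$, and every stationary Markov chain satisfies
\[
\tau(\K,\R)\le\tau(\K,M)\le10\,\Gamma(M)\,\tau(\K,\R).
\]
In particular, for a reversible chain with spectral gap $g>0$, the upper bounds of Theorems~\ref{thm:exact} and~\ref{thm:bernstein} hold with $10\,\Gamma(M)/g$ in place of $\tau$.
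\item[(ii)] $\Gamma(M)=\infty$, and $\sup_{\K\in\mathfrak X}\mathcal R_n(\K,M)=1$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Gamma(M)<\infty$.
The left inequality in (i) follows from \eqref{eq:real}.
For the right one, assume that $\tau_0=\tau(\K,\R)$ is finite.
Let $\nu$ be uniform on $\{1,\dots,N\}$, where $N=\lceil16\tau_0\rceil$.
Since $\tau_0\ge1/2$, we have $m(\nu)\le8\tau_0+1\le10\tau_0$.
For a centred $\varphi\in L^2(\lambda)$, Theorem~\ref{thm:exact} on the real line gives
\[
E[\varphi(X_0)\varphi(X_J)]=E\Big[\varphi(X_0)\,\frac1N\sum_{k=1}^N\varphi(X_k)\Big]\le\sqrt{\frac{4\tau_0}N}\,\Var(\varphi)\le\frac12\Var(\varphi).
\]
Thus $\gamma_\nu(\K,\R)\le2$.

Let $w\colon S\to M$ take finitely many values, with $\Var(w)>0$.
The symmetrisation of the law of $(w(X_0),w(X_J))$ defines a stationary reversible chain on these values.
This chain belongs to $\mathfrak X$, because $\gamma_\nu(\K,\R)\le2$.
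Its Poincar\'e inequality for the inclusion into $M$ reads $\Var(w)\le\Gamma(M)\En_\nu(w)$.
Finitely valued functions are dense in $L^2(\lambda;M)$, and both sides are continuous in the $L^2$ distance.
Hence $\gamma_\nu(\K,M)\le\Gamma(M)$, and (i) follows.

Suppose now that $\Gamma(M)=\infty$.
By \eqref{eq:contract} and the triangle inequality, the $L^2$ distance from $\mu_n$ to $f(X_1)$ is at most $n\sqrt{2\En(f)}$.
Consequently,
\[
\mathcal R_n(\K,M)^{1/2}\ge1-n\sqrt{2/\gamma(\K,M)}.
\]
Taking the supremum over $\mathfrak X$ proves (ii).
\end{proof}

Spaces with $\Gamma(M)=\infty$ exist by \citet{kondo}.
A product of such examples shows that the failure can occur for one fixed chain and one fixed observable.

\begin{theorem}\label{thm:slow}
Let $\varepsilon_n>0$ tend to zero.
There are a compact Hadamard space $M$ and a stationary reversible $M$-valued Markov chain, with classical spectral gap at least $1/8$, such that almost surely
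\[
d(\mu_n,\mu)\ge\varepsilon_n\qquad\text{for every }n\ge1.
\]
\end{theorem}

\begin{proof}
Choose $0=n_0<n_1<\cdots$ such that $\varepsilon_n\le2^{-j}$ whenever $j\ge1$ and $n>n_j$.
Put $r_j=2\sup_{n>n_{j-1}}\varepsilon_n$, so that $\sum_jr_j^2<\infty$.

By \citet{lps}, there are connected $6$-regular finite Cayley graphs of arbitrarily large girth whose second largest adjacency eigenvalue is at most $2\sqrt5$.
Choose one, $G_j$, with girth $g_j\ge4\pi n_j$.
The simple random walk on $G_j$ with holding probability $1/2$ has all its non-trivial eigenvalues in $[0,7/8]$.

Give each edge of $G_j$ the length $2\pi/g_j$.
The resulting metric graph has no cycle shorter than $2\pi$, so it is CAT$(1)$.
Its Euclidean cone is therefore a Hadamard space \citep[Theorem II.3.14]{bh}.
Let $M_j$ be the closed ball of radius $r_j$ about the apex $o_j$, and place the vertices of $G_j$ at distance $r_j$ from $o_j$.
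Adjacent vertices are then at distance at most $2\pi r_j/g_j$.

The Fr\'echet mean of the uniform law on the vertices is $o_j$.
Indeed, it is fixed by every automorphism of $G_j$.
A fixed point other than $o_j$ would give a fixed point of the metric graph, whose one or two nearest vertices would form an invariant set.
This contradicts vertex transitivity.

Let $M=\prod_jM_j$, with $d^2=\sum_jd_j^2$.
This is a compact Hadamard space, in which Fr\'echet means are computed coordinatewise.
Run the stationary walks independently in all coordinates.
The product chain is reversible.
Finite products of eigenfunctions form an orthonormal basis of its $L^2$ space, so its gap is at least $1/8$.

Given $n$, choose $j$ with $n_{j-1}<n\le n_j$.
In coordinate $j$, the first $n$ observations lie within $2\pi r_jn/g_j\le r_j/2$ of the first one.
By \eqref{eq:contract}, so does their Fr\'echet mean.
Its distance from $o_j$ is thus at least $r_j/2\ge\varepsilon_n$.
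\end{proof}

Take, for instance, $\varepsilon_n=1/\log(n+1)$.
Every real square-integrable observable of this chain satisfies the central limit theorem \citep{kv}, and independent samples from its invariant law have error of order at most $n^{-1/2}$.
Nevertheless, $n^ad(\mu_n,\mu)\to\infty$ for every $a>0$.

\section{Applications to Tree Space and Random Dynamical Systems}\label{sec:app}

\subsection{Monte Carlo averages of phylogenetic trees}

A tree with $N$ labelled leaves is determined by its vector $\Phi(p)$ of edge lengths, indexed by the splits of the leaf set, with the value $0$ for absent splits.
These vectors form a union of coordinate orthants.
With the induced length metric, this union is the Hadamard space $\mathcal T_N$ of \citet{bhv}.

\begin{corollary}\label{cor:trees}
Let $N\ge4$, let the chain be reversible with classical spectral gap $g>0$, and let $f\in L^2(\lambda;\mathcal T_N)$. Then
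\[
E\,d^2(\mu_n,\mu)\le\frac{4\sigma^2}{gn}.
\]
If also $d(f(X_0),\mu)\le R$ almost surely, then, with probability at least $1-e^{-t}$,
\[
d(\mu_n,\mu)\le22\,\sigma\sqrt{\frac{1+t}{gn}}+8R\,\frac{1+t}{gn}.
\]
Both bounds hold for non-reversible chains with $g=1/\gamma(\K,\R)$.
\end{corollary}

\begin{proof}
Two trees can be joined by two straight segments through the coordinatewise minimum of their vectors.
These segments are orthogonal, so
\[
\norm{\Phi(p)-\Phi(p')}\le d(p,p')\le\sqrt2\,\norm{\Phi(p)-\Phi(p')}.
\]
Let $X_0'$ be an independent copy of $X_0$.
By \eqref{eq:copy} and the real Poincar\'e inequality in each coordinate,
\[
\Var(w)\le\tfrac12E\,d^2(w(X_0),w(X_0'))\le2\Var(\Phi\circ w)\le\frac2g\,\En(\Phi\circ w)\le\frac2g\,\En(w).
\]
Hence $\tau(\K,\mathcal T_N)\le\gamma(\K,\mathcal T_N)\le2/g$, and Theorems~\ref{thm:kv} and~\ref{thm:bernstein} apply.
\end{proof}

The comparison of linear and nonlinear gaps in this proof is of a known type.
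Through the invariant of \citet{in}, such comparisons have been established for CAT$(0)$ cube complexes \citep{ft} and for geodesically complete CAT$(0)$ spaces with a proper cocompact group action \citep{toyoda}.
Theorems~\ref{thm:kv} and~\ref{thm:bernstein} turn comparisons of this kind into error bounds.

\subsection{Wasserstein mixing and random dynamical systems}

We now take $S=M$ and $f=\mathrm{id}$, and write $\mathcal W_1$ for the $1$-Wasserstein distance.
The mixing hypothesis below is the one used on manifolds by \citet[Theorem 3.6]{abuqrais}, following \citet{jin}.
It gives the root-$n$ rate in every separable Hadamard space, including those in case (ii) of Theorem~\ref{thm:dichotomy}.

\begin{theorem}\label{thm:wasserstein}
Let $(X_k)$ be a stationary $M$-valued Markov chain with $\sigma^2<\infty$.
Suppose that
\[
\mathcal W_1(\delta_x\K^k,\lambda)\le\Lambda(x)\alpha(k),\qquad k\ge1,
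\]
for $\lambda$-almost every $x$, where $\Lambda\in L^2(\lambda)$ and $\sum_k\alpha(k)/\sqrt k<\infty$. Then
\[
E\,d^2(\mu_n,\mu)\le\frac{24}n\left(2\sigma+\norm\Lambda_{L^2(\lambda)}\sum_{k=1}^\infty\frac{\alpha(k)}{\sqrt k}\right)^2.
\]
\end{theorem}

\begin{proof}
We use a dyadic decomposition, as in the linear theory of \citet{mw} and \citet{pu}, and treat all scales with one lag law.
Assume that $\sigma>0$. Put $\omega_k(x)=\mathcal W_1(\delta_x\K^k,\lambda)$ for $k\ge0$, and define
\[
\beta_i=\Big\lVert\sum_{0\le k<2^i}\omega_k\Big\rVert_{L^2(\lambda)},\qquad B=\sum_{i\ge0}2^{-i/2}\beta_i,\qquad L=\sum_{i\ge0}2^{-3i/2}\beta_i.
\]
Since $\omega_0(x)\le d(x,\mu)+\sigma$, summing geometric series gives
\begin{equation}\label{eq:B}
B\le(2+\sqrt2)\Big(2\sigma+\norm\Lambda_{L^2(\lambda)}\sum_{k\ge1}\frac{\alpha(k)}{\sqrt k}\Big).
\end{equation}
Let $\nu(2^i)=2^{-3i/2}\beta_i/L$. This lag law has mean $B/L$.

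For $N=2^i$, define
\[
\psi_N(p,x)=\frac1N\sum_{k=0}^{N-1}\int\big(d^2(p,y)-d^2(\mu,y)\big)\,(\delta_x\K^k-\lambda)(dy).
\]
By \eqref{eq:quad}, the function $y\mapsto d^2(p,y)-d^2(p',y)$ is $2d(p,p')$-Lipschitz. Hence
\begin{equation}\label{eq:lip}
\abs{\psi_N(p,x)-\psi_N(p',x)}\le\frac{2d(p,p')}N\sum_{k<N}\omega_k(x).
\end{equation}
Fix $w\in L^2(\lambda;M)$, and put
\[
c_N=E\,\psi_N(w(X_0),X_0),\qquad D_N=E\,d^2(w(X_0),w(X_N)).
\]
Since $\psi_N(\mu,\cdot)=0$ and $2^{-i}\beta_i\to0$, inequality \eqref{eq:lip} shows that $c_N\to0$.
We have $\psi_{2N}=\frac12(\psi_N+\K^N\psi_N)$, where $\K$ acts on the second variable.
By stationarity,
\[
c_N-c_{2N}=\tfrac12E\big[\psi_N(w(X_N),X_N)-\psi_N(w(X_0),X_N)\big].
\]
Thus $\abs{c_N-c_{2N}}\le2^{-i}\beta_iD_N^{1/2}$, by \eqref{eq:lip}.
Summing over $i$ and using the Cauchy--Schwarz inequality, we obtain
\[
\abs{c_1}\le\sum_{i\ge0}2^{-i}\beta_iD_{2^i}^{1/2}\le\big(2BL\,\En_\nu(w)\big)^{1/2}.
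\]
Because $\mu$ minimises the Fr\'echet function, $E\,d^2(w(X_0),X_0)-\sigma^2\ge c_1$.
Therefore $\norm{\mathrm{id}}_{-1,\nu}^2\le BL/2$.
Now \eqref{eq:kvlag} gives $E\,d^2(\mu_n,\mu)\le2B^2/n$, and \eqref{eq:B} completes the proof.
\end{proof}

\begin{corollary}\label{cor:rds}
Let $X_{k+1}=G_{\xi_{k+1}}(X_k)$, where the $G_{\xi_k}\colon M\to M$ are i.i.d.\ random maps independent of $X_0$.
Suppose that their Lipschitz constants have mean $\rho<1$, and that $X_0$ has an invariant law with $\sigma^2<\infty$. Then
\[
E\,d^2(\mu_n,\mu)\le\frac{740\,\sigma^2}{(1-\rho)\,n}.
\]
\end{corollary}

\begin{proof}
Applying the same maps to $x$ and to a point with law $\lambda$ gives $\omega_k(x)\le\rho^k\omega_0(x)$.
We may therefore take $\alpha(k)=\rho^k$ and $\Lambda=\omega_0$, whose norm is at most $2\sigma$.
Moreover,
\[
\sum_{k\ge1}\frac{\rho^k}{\sqrt k}\le\int_0^\infty\frac{e^{-(1-\rho)t}}{\sqrt t}\,dt=\sqrt{\frac\pi{1-\rho}}.
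\]
The claim follows from Theorem~\ref{thm:wasserstein}, since $96(1+\sqrt\pi)^2<740$.
\end{proof}

The order in $n$ and $1-\rho$ is that of a Euclidean autoregression.
The corollary needs neither the entropy condition of \citet{bulte} nor the reversibility used for contractive chains by \citet{rs}, although the latter obtain a better constant in the reversible case.

\section{Conclusions and further directions}

We showed that the number of steps needed for the sample Fr\'echet means of a stationary Markov chain to be accurate is, up to universal constants, its relaxation time with respect to the target space.
Beyond that time, the mean squared error and the deviation probabilities obey bounds of Euclidean form.
A classical spectral gap controls this time uniformly over chains exactly when $\Gamma(M)<\infty$.
This holds in tree space with a constant independent of the number of leaves, and it fails in some compact Hadamard spaces.

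Two questions remain open here.
Theorem~\ref{thm:kv} makes $\sqrt n\,d(\mu_n,\mu)$ tight whenever $\norm f_{-1}<\infty$, but it does not identify a limit law.
It would be interesting to know whether, for reversible chains with a nonlinear spectral gap, a limit law exists whenever one exists for independent observations.
The second question concerns positive upper curvature bounds.
The proof of Lemma~\ref{lem:average} uses convexity of the squared distance, which fails on the large CAT$(\kappa)$ balls studied by \citet{bbs}.

\begin{thebibliography}{99}
\small

\bibitem[Abuqrais(2026)]{abuqrais}
Abuqrais, M. (2026). Central limit theorems for sample Fr\'echet means of manifold-valued Markov chains. arXiv:2609.23258.

\bibitem[Austin(2011)]{austin}
Austin, T. (2011). A CAT(0)-valued pointwise ergodic theorem. \emph{J. Topol. Anal.}, 3:145--152.

\bibitem[Benner et~al.(2014)]{benner}
Benner, P., Ba\v{c}\'ak, M., and Bourguignon, P.-Y. (2014). Point estimates in phylogenetic reconstructions. \emph{Bioinformatics}, 30:i534--i540.

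\bibitem[Bhattacharya and Patrangenaru(2005)]{bp}
Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. \emph{Ann. Statist.}, 33:1225--1259.

\bibitem[Billera et~al.(2001)]{bhv}
Billera, L., Holmes, S., and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.}, 27:733--767.

\bibitem[Boukhateb et~al.(2026)]{bbs}
Boukhateb, Y., Brunel, V.-E., and Stromme, A.~J. (2026). Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.

\bibitem[Bridson and Haefliger(1999)]{bh}
Bridson, M. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.

\bibitem[Brunel and Serres(2025)]{bs}
Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

\bibitem[Bult\'e and S{\o}rensen(2024)]{bulte}
Bult\'e, M. and S{\o}rensen, H. (2024). An autoregressive model for time series of random objects. Preprint.

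\bibitem[Chatterjee(2023)]{chatterjee}
Chatterjee, S. (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

\bibitem[Donsker and Varadhan(1975)]{dv}
Donsker, M. and Varadhan, S. R.~S. (1975). Asymptotic evaluation of certain Markov process expectations for large time I. \emph{Comm. Pure Appl. Math.}, 28:1--47.

\bibitem[Escande(2024)]{escande}
Escande, P. (2024). On the concentration of the minimizers of empirical risks. \emph{J. Mach. Learn. Res.}, 25.

\bibitem[Fujiwara and Toyoda(2012)]{ft}
Fujiwara, K. and Toyoda, T. (2012). Random groups have fixed points on CAT(0) cube complexes. \emph{Proc. Amer. Math. Soc.}, 140:1023--1031.

\bibitem[Gillman(1998)]{gillman}
Gillman, D. (1998). A Chernoff bound for random walks on expander graphs. \emph{SIAM J. Comput.}, 27:1203--1220.

\bibitem[Gromov(2003)]{gromov}
Gromov, M. (2003). Random walk in random groups. \emph{Geom. Funct. Anal.}, 13:73--146.

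\bibitem[Izeki and Nayatani(2005)]{in}
Izeki, H. and Nayatani, S. (2005). Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. \emph{Geom. Dedicata}, 114:147--188.

\bibitem[Jin(2026)]{jin}
Jin, R. (2026). Central limit theorems for Markov chains from Wasserstein convergence rates. arXiv:2002.09427, revised version.

\bibitem[Kachaiev et~al.(2026)]{kachaiev}
Kachaiev, O., Brogat-Motte, L., Villa, S., and Rosasco, L. (2026). Markov chain convergence in kernel-induced geometry. arXiv:2610.13916.

\bibitem[Kipnis and Varadhan(1986)]{kv}
Kipnis, C. and Varadhan, S. R.~S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104:1--19.

\bibitem[Komorowski et~al.(2012)]{klo}
Komorowski, T., Landim, C., and Olla, S. (2012). \emph{Fluctuations in Markov Processes}. Springer.

\bibitem[Kondo(2012)]{kondo}
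Kondo, T. (2012). CAT(0) spaces and expanders. \emph{Math. Z.}, 271:343--355.

\bibitem[Lezaud(1998)]{lezaud}
Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.}, 8:849--867.

\bibitem[Lubotzky et~al.(1988)]{lps}
Lubotzky, A., Phillips, R., and Sarnak, P. (1988). Ramanujan graphs. \emph{Combinatorica}, 8:261--277.

\bibitem[Lyons and Zheng(1988)]{lz}
Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271.

\bibitem[Marton(1986)]{marton}
Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32:445--446.

\bibitem[Mattingly et~al.(2023)]{mmt}
Mattingly, J.~C., Miller, E., and Tran, D. (2023). Central limit theorems for Fr\'echet means on stratified spaces. arXiv:2311.09455.

\bibitem[Maxwell and Woodroofe(2000)]{mw}
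Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.}, 28:713--724.

\bibitem[Mendel and Naor(2013)]{mn13}
Mendel, M. and Naor, A. (2013). Spectral calculus and Lipschitz extension for barycentric metric spaces. \emph{Anal. Geom. Metr. Spaces}, 1:163--199.

\bibitem[Mendel and Naor(2014)]{mn14}
Mendel, M. and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 119:1--95.

\bibitem[Naor et~al.(2020)]{nrr}
Naor, A., Rao, S., and Regev, O. (2020). Concentration of Markov chains with bounded moments. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:2270--2280.

\bibitem[Navas(2013)]{navas}
Navas, A. (2013). An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map. \emph{Ergodic Theory Dynam. Systems}, 33:609--623.

\bibitem[Peligrad and Utev(2005)]{pu}
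Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.}, 33:798--815.

\bibitem[Rico and Sch\"otz(2026)]{rs}
Rico, Z.~F. and Sch\"otz, C. (2026). Finite-sample bounds for Fr\'echet means of dependent data in metric spaces with curvature bounded above. arXiv:2610.13362.

\bibitem[Sturm(2002)]{sturm02}
Sturm, K.-T. (2002). Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature. \emph{Ann. Probab.}, 30:1195--1222.

\bibitem[Sturm(2003)]{sturm03}
Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338:357--390.

\bibitem[Toyoda(2011)]{toyoda}
Toyoda, T. (2011). Fixed point property for a CAT(0) space which admits a proper cocompact group action. arXiv:1102.0729.

\end{thebibliography}

\end{document}
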